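# Influences in Consensus Maximisation by a Signed Count of Feasible Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus maximisation (MaxCon) asks for as many data points as one model can fit to a given tolerance. Tennakoon, Suter, Zhang, Chin and Bab-Hadiashar gave an exact formula for the Boolean influence of each point when the data consist of $K$ "ideal" structures, and deduced that inliers have smaller influence than outliers. We prove their formula by evaluating one signed count of the feasible sets in two ways. Evaluated as a whole, the count is the influence. Evaluated on the disjoint pieces named in the hypothesis, it gives the terms of the formula. The proof treats all $K$ at once and needs no induction, Fourier expansion or binomial identity. It also applies to Bernoulli weighted influences.

## 1. Introduction

Robust fitting in computer vision is often posed as MaxCon, the criterion behind RANSAC [4]. For data points indexed by $[n]=\{1,\dots,n\}$, residuals $r_i(\theta)$ and a tolerance $\epsilon$, the problem is

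$$\max_{\theta,\ S\subseteq[n]}|S|\qquad\text{subject to}\quad r_i(\theta)\le\epsilon\quad\forall i\in S.$$

Call $S$ *feasible* if some $\theta$ meets these constraints. Put $f(S)=0$ for feasible $S$ and $f(S)=1$ otherwise. Identifying sets with their indicator vectors makes $f$ a function on the Boolean cube.

**Definition 1.1.** A function $f:\{0,1\}^n\to\{0,1\}$ is a *Monotone Boolean Function* (MBF) if $S\subseteq T$ implies $f(S)\le f(T)$. An *upper zero* of $f$ is an inclusion-maximal member of $\mathcal F=f^{-1}(0)$.

Subsets of feasible sets are feasible, so MaxCon asks for a largest upper zero of an MBF. Tennakoon et al. [8] look for one by discarding points of high influence. Their main theorem [8, Theorem 3.2] supports this rule by computing every influence for ideal data. The contributions of this paper are:

1. We give a short, self-contained proof of that theorem, together with its single structure case and both corollaries.
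2. We show that the same proof gives the formula under every Bernoulli measure.

## 2. Background

### 2.1 Boolean functions and influences

Fix a point $i$. For $S\subseteq[n]\setminus\{i\}$, call $S$ and $S\cup\{i\}$ *partners*. This splits the cube into $2^{n-1}$ pairs, its edges in direction $i$. Let $N_i$ be the number of pairs on which $f$ takes both values. The *influence* of $i$ is the probability that flipping bit $i$ of a uniformly random vertex changes $f$, so

$$\mathrm{Inf}_i[f]=N_i/2^{n-1}.\tag{1}$$

The formulas in [8] are printed with $2^n$ in place of $2^{n-1}$. As printed, they give the degree-1 Fourier coefficient $2^{-n}\sum_{\mathbf x}f(\mathbf x)(2x_i-1)=N_i/2^n$, which [8] identifies with the influence. We compute $N_i$ itself, so both normalisations are covered.

### 2.2 Levels and sub-cubes

Let $p$ be the number of points needed to determine a model, and let $L_{\le p}=\{S\subseteq[n]:|S|\le p\}$. For a set $A$ with $|A|>p$, let

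$$B_A=\{S\subseteq A:|S|>p\}.$$

This is the "sub-cube" of [8], described there as the vertices lying $l$ levels below $A$ and at Hamming distance $l$ from it, for $0\le l\le |A|-p-1$.

### 2.3 Related work

The ideal model goes back to Suter et al. [7], who derive the influences for one structure, then for two, and then for $K$. The theorems are restated in [8] and proved in its supplement. Zhang et al. [9] extend the analysis to weighted influences, which they also express as Fourier coefficients. We could consult these proofs only in part. As we recall them, they count the edges on which $f$ changes for one structure and then induct on $K$, tracking the edges that each new structure creates and destroys.

The tools used below are classical. For a monotone function, $N_i$ equals a signed count of vertices. This is the relation between Banzhaf swings and Chow parameters [1, 2], or equivalently between influences and degree-1 Fourier coefficients [6, Section 2.2], and we reprove it where it is used. Cancelling terms in pairs of opposite sign is a standard counting device. Writing an invariant as a uniform term plus one correction per structure is familiar from paving matroids [3, 5].

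Our contribution is to apply the signed count directly to the definition of an ideal function. A count of vertices is additive over disjoint families, even when edges run between them, so the structures can be evaluated independently.

## 3. Proposed Method

An ideal function comes with a partition of its feasible sets, and the influence formula has one term for each part. We state the results first and prove them together in Section 3.3.

### 3.1 Ideal single structure case

**Definition 3.1.** Let $|A|=k>p$. An MBF $f$ is *ideal* with respect to $A$ if $\mathcal F=L_{\le p}\cup B_A$. The points of $A$ are *inliers* and the others are *outliers*.

**Theorem 3.1** ([8]). *If $f$ is ideal with respect to $A$, then*

$$2^{n-1}\,\mathrm{Inf}_i[f]=\begin{cases}\binom{n-1}{p}-\binom{k-1}{p}& i\in A,\\[4pt] \binom{n-1}{p}+\sum_{l=p+1}^{k}\binom{k}{l}& i\notin A.\end{cases}$$

For $k>p$, write $g(k)=\binom{k-1}{p}+\sum_{l=p+1}^{k}\binom kl$. This number is positive.

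**Corollary 3.1.1.** *For an inlier $i$ and an outlier $j$,*

$$\mathrm{Inf}_j[f]-\mathrm{Inf}_i[f]=g(k)/2^{n-1}>0.$$

### 3.2 Ideal $K$-structure case

**Definition 3.2.** Let $A_1,\dots,A_K$ be upper zeros of an MBF $f$, with sizes $k_r=|A_r|>p$. Then $f$ is *$K$-ideal* with respect to them if $\mathcal F$ is the disjoint union

$$\mathcal F=L_{\le p}\sqcup B_{A_1}\sqcup\dots\sqcup B_{A_K}.\tag{2}$$

Disjointness and equality in (2) are conditions 1) and 2) of [8, Definition 3.2]. Two structures may have the same size, and they may share up to $p$ points.

For $c\in\{0,1\}^K$, let $\mathcal S_c$ be the set of points that belong to $A_r$ exactly when $c_r=1$.

**Theorem 3.2** ([8]). *If $f$ is $K$-ideal and $i\in\mathcal S_c$, then*

$$2^{n-1}\,\mathrm{Inf}_i[f]=N_i=\binom{n-1}{p}+\sum_{r:\,c_r=0}\ \sum_{l=p+1}^{k_r}\binom{k_r}{l}-\sum_{r:\,c_r=1}\binom{k_r-1}{p}.\tag{3}$$

**Corollary 3.2.1.** *Let $i\in\mathcal S_\alpha$ and $j\in\mathcal S_\beta$. If $\alpha\ge\beta$ coordinatewise and $\alpha\ne\beta$, then $\mathrm{Inf}_i[f]<\mathrm{Inf}_j[f]$.*

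### 3.3 Counting the feasible sets with signs

**Proof of Theorem 3.2.** Give a set the sign $+1$ if it omits $i$ and $-1$ if it contains $i$. For a family $\mathcal G$, let $\sigma(\mathcal G)$ be the sum of the signs of its members. Partners cancel, so we need only count the members whose partner lies outside $\mathcal G$.

In $\mathcal F$ there are $N_i$ such members, and by monotonicity they all omit $i$. Hence, by (2),

$$N_i=\sigma(\mathcal F)=\sigma(L_{\le p})+\sum_{r=1}^K\sigma(B_{A_r}).$$

The same cancellation evaluates each term on the right.

- In $L_{\le p}$, the partner lies outside only when the size rises from $p$ to $p+1$. This leaves the $p$-sets omitting $i$, so $\sigma(L_{\le p})=\binom{n-1}{p}$.
- In $B_{A_r}$ with $i\notin A_r$, every sign is $+1$, so $\sigma(B_{A_r})=|B_{A_r}|=\sum_{l=p+1}^{k_r}\binom{k_r}{l}$.
- In $B_{A_r}$ with $i\in A_r$, the partner lies outside only when the size falls from $p+1$ to $p$. This leaves the $(p+1)$-subsets of $A_r$ containing $i$, so $\sigma(B_{A_r})=-\binom{k_r-1}{p}$.

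These are the terms of (3). $\qquad\blacksquare$

**Proof of the remaining statements.** Theorem 3.1 is the case $K=1$. For $i\in\mathcal S_\alpha$ and $j\in\mathcal S_\beta$, subtracting two instances of (3) gives

$$N_j-N_i=\sum_{r=1}^K(\alpha_r-\beta_r)\,g(k_r).\tag{4}$$

Since $g>0$, both corollaries follow from (1) and (4). $\qquad\blacksquare$

## 4. Further Results

Nothing in this section is needed for the proofs above.

### 4.1 Weighted influences

Include each point independently with probability $q\in(0,1)$, and let $\mathrm{Inf}^{(q)}_i[f]$ be the probability that flipping bit $i$ changes $f$. This is the Bernoulli setting of [9].

**Theorem 4.1.** *Put $w_l=q^l(1-q)^{n-1-l}$. If $f$ is $K$-ideal and $i\in\mathcal S_c$, then*

$$\mathrm{Inf}^{(q)}_i[f]=\binom{n-1}{p}w_p+\sum_{r:\,c_r=0}\ \sum_{l=p+1}^{k_r}\binom{k_r}{l}w_l-\sum_{r:\,c_r=1}\binom{k_r-1}{p}w_p .$$

**Proof.** A pair of partners of sizes $l$ and $l+1$ has total probability $w_l$. Multiply both of its signs by $w_l$. Partners still cancel, and $\sigma(\mathcal F)$ becomes $\mathrm{Inf}^{(q)}_i[f]$. In the list of Section 3.3, the sets left in the first and third items have weight $w_p$, and each $l$-set in the second has weight $w_l$. $\qquad\blacksquare$

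### 4.2 Structures of different sizes

The function $g$ is strictly increasing: when $k$ grows by one, no binomial coefficient decreases and the sum gains a positive term. Suppose $i$ belongs only to $A_r$, $j$ belongs only to $A_s$, and $k_r>k_s$. Then (4) gives $N_j-N_i=g(k_r)-g(k_s)>0$. So the point of the larger structure has the smaller influence, as remarked in [8].

That remark does not extend to arbitrary shared points. Take $n=8$, $p=1$ and the structures $\{1,2,3\}$, $\{4,5\}$, $\{4,6\}$, $\{4,7\}$, $\{4,8\}$. Formula (3) gives $N_1=7+4-2=9$ and $N_4=7+4-4=7$, although point 4 lies outside the largest structure.

### 4.3 Checks on the statement

**Normalisation.** Take $n=3$, $p=1$ and $A=\{1,2\}$. Flipping bit 3 changes $f$ at every vertex except $\emptyset$ and $\{3\}$. The probability is $3/4$, in agreement with (3). The formula printed in [8] gives $3/8$, which is the Fourier coefficient of Section 2.1.

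**Disjointness.** Condition 1) in [8] is printed with the quantifier "$k_i\ne k_j$". The accompanying text requires disjointness for all distinct structures, as in (2), and this reading is necessary. If structures of equal size were exempt, then $n=4$, $p=1$, $A_1=\{1,2,3\}$ and $A_2=\{1,2,4\}$ would be allowed, and (3) would give $N_1=3-2-2<0$.

## 5. Conclusion

The influence formula of Tennakoon et al. rests on two facts:

1. For a monotone function, the influence of a point is, up to normalisation, a signed count of the feasible sets.
2. For an ideal function, the feasible sets split into disjoint pieces whose signed counts are the terms of the formula.

One cancellation establishes the first fact and evaluates the pieces in the second. It covers any number of structures, under the uniform measure or any Bernoulli measure.
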